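# Minimax Sample Complexity of Constraint Inference from Demonstrations with Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with different goals often obey the same safety constraints, but records of their behavior rarely state those goals. We study the inference of $m$ linear constraints on $d$ features from optimal demonstrations whose rewards are unknown. The best known guarantee scales with the number of vertices of the safe set, which can be exponential in $d$. We determine when this cost is necessary. It is necessary, even for one constraint, if the learner sees only the task it must solve or may never be unsafe. It disappears if the learner may fail with probability $\varepsilon$ and also sees unsolved tasks from the same population. Then $O(\frac{md}{\varepsilon}\log\frac m\varepsilon)$ demonstrations and as many tasks, with no pairing between them, give an exactly safe and exactly optimal policy with probability $1-\varepsilon$. More precisely, for $n$ demonstrations, $u$ tasks and $d\ge6$, the minimax failure probability is, up to universal constants,
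$$\min\Big\{1,\ \frac{md\,\log(2+n/d)}{w\,\log(1+n/w)}\Big\},\qquad w=\min\{n,u\}.$$

## 1. Introduction

Constrained reinforcement learning maximizes a reward subject to safety constraints (Altman, 1999). In driving or household robotics these constraints are hard to write down, but they are widely shared: drivers with different destinations follow the same rules. It is therefore natural to learn them from recorded behavior.

Most methods for doing so assume that the reward behind each demonstration is known (Scobee & Sastry, 2020; Malik et al., 2021; Kim et al., 2023). The reward supplies negative information, since anything better than the demonstration must be forbidden. Without it, a demonstration appears to be only an example of safe behavior.

Lindner et al. (2024) gave a guarantee for unknown rewards. Their algorithm, CoCoRL, plans in the convex hull of the demonstrations and is always safe. Suppose that the demonstrations are optimal and the new reward has the same distribution as the hidden ones. Then CoCoRL is optimal with probability $1-\varepsilon$ after order $(V/\varepsilon)\log(V/\varepsilon)$ demonstrations, where $V$ bounds the number of vertices of the safe set. However, $2d$ constraints can already create $2^d$ vertices. To our knowledge, it has remained open whether this exponential cost belongs to the convex hull or to the problem.

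This paper answers that question in three steps.

1. **Exponential lower bounds.** In the protocol above, every learner needs $e^{\Omega(d)}$ demonstrations, even if it may fail with probability $1/4$. So does every always-safe learner, even if it knows the reward distribution (Theorem 4.1).
2. **A polynomial upper bound.** Unsolved tasks, such as the requests that a deployed agent has already received, can replace the missing rewards. Our algorithm plans for several tasks jointly and needs $\widetilde O(md/\varepsilon)$ demonstrations and tasks (Theorem 5.1). The bound involves no margin, discount factor, or number of states or actions.
3. **Optimality.** For $d\ge6$, its failure probability is minimax optimal up to a universal constant, for all $m$ and all pairs of sample sizes (Theorem 5.4).

The results concern sample complexity. Section 7 explains why a polynomial-time learner is unlikely in general.

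## 2. Related Work

**Constraint Inference.** Chou et al. (2018), Scobee & Sastry (2020) and Malik et al. (2021) infer constraints under a known objective. Kim et al. (2023) treat many tasks through a game between policies and candidate constraints, with each demonstration paired with its reward. Jabbari et al. (2016) predict solutions of linear programs with a known objective and hidden constraints. For unknown rewards, the closest work is Lindner et al. (2024), whose model we adopt. Shah et al. (2026) also consider experts with different objectives. We know of no earlier polynomial bound, or lower bound for all learners, for optimal demonstrations in this model.

**Positive and Unlabeled Data.** Positive examples alone are insufficient for many concept classes (Natarajan, 1987). Unlabeled examples restore learnability (Denis, 1998; Liu et al., 2002), and Mansouri & Ben-David (2025) bound the two sample sizes. Our hard instances are of this type, and the idea that unlabeled data can replace negative examples comes from this literature. In that setting, however, the positive sample is a filtered copy of the unlabeled one. A constraint generally moves an optimum to a new point, so those upper bounds do not cover our problem.

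**Learning from Unpaired Samples.** Monotonicity makes regression possible without pairing inputs and outputs (Rigollet & Weed, 2019; Slawski & Sen, 2024). These works bound an estimation error, which does not imply exact feasibility.

**Techniques.** We use double sampling (Vapnik & Chervonenkis, 1971; Haussler & Welzl, 1987) and the permutation argument of Haussler et al. (1994). Our geometric construction is a base-$q$ version of the rectangle systems of Pach & Tardos (2013), which Csikós et al. (2019) applied to unions of halfspaces.

## 3. Preliminaries

**Notation.** Logarithms are natural and $[N]=\{1,\dots,N\}$. The symbols $\gtrsim$ and $\asymp$ hide universal constants. For a nonempty compact set $K$, let $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$.

**Constrained Markov Decision Process (CMDP).** We consider a finite discounted decision process with known dynamics and known features $\phi(s,a)\in\mathbb R^d$. A policy $\pi$ is represented by
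$$x(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\phi(s_t,a_t).$$
These vectors form a known polytope $F$, and a policy attaining any point of $F$ can be found by linear programming (Altman, 1999). Every polytope arises in this way, from one state with one action per vertex.

A *task* is a reward vector $\theta\in\mathbb R^d$, under which $x$ earns $\langle\theta,x\rangle$. The unknown *safe set* $K$ belongs to
$$\mathcal K=\big\{\{x\in F:\langle c_k,x\rangle\le b_k\ \ \forall k\in[m]\}\ :\ c_k\in\mathbb R^d,\ b_k\in\mathbb R\big\}.$$

**Demonstrations with Unknown Rewards.** An *instance* consists of $K\in\mathcal K$ and a law of pairs $(\theta,y)$ with $y\in K$ almost surely. The demonstrator is *$\eta$-optimal* if $\langle\theta,y\rangle\ge h_K(\theta)-\eta$ almost surely, and *optimal* if $\eta=0$. Ties may be broken arbitrarily.

For $n,u\ge1$, draw $n+u$ independent pairs. From the first $n$, the learner sees only the demonstrations $y_1,\dots,y_n$. From the others, it sees only the tasks $\theta_1,\dots,\theta_u$, whose unseen partners we denote by $y'_1,\dots,y'_u$. It must output $z\in F$ for the *target* $\theta_1$. The remaining tasks are *side tasks*. The protocol of Lindner et al. (2024) is the case $u=1$.

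**Definition 3.1** (Minimax Failure Probability). Let
$$R(n,u)=\sup_F\ \inf_{\text{learner}}\ \sup_{\text{instance}}\ \Pr\big[z\notin K\ \text{ or }\ \langle\theta_1,z\rangle<h_K(\theta_1)\big].$$
Here the learner knows $F$ and $m$ and may randomize, and the demonstrator is optimal.

Throughout, we write
$$w=\min\{n,u\},\qquad \ell=\log\Big(1+\frac nw\Big),\qquad \Psi=\frac{md\log(2+n/d)}{w\ell},$$
$$\Lambda=m(d+1)\log\Big(e\Big(1+\frac{n+w}{d+1}\Big)\Big).$$

## 4. Learning Safe Plans without Reward Labels

This section first identifies two obstacles to polynomial sample complexity, and then shows how pooling tasks avoids them. All proofs are in Appendix A.

### 4.1 Two Exponential Barriers

**Theorem 4.1.** *For every $d\ge2$ there are a decision process with $d+1$ states and two actions, and an integer $N\ge e^{(d-1)/8}$, with the following properties. All instances below have one constraint, an optimal demonstrator, and per-step rewards and costs in $[-2,2]$.*

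*(i) Let $u=1$. On some instance, any given learner exceeds the budget by at least $1/8$ or loses at least $1/8$ in reward, with probability at least $\frac12\big(1-\frac n{N-1}\big)$.*

*(ii) Let $u$ be arbitrary. A learner that is almost surely safe on all instances loses at least $1/4$ in reward with probability at least $1-\frac{n+1}N$ on some instance, even if it knows the law of $\theta$.*

Intuitively, a demonstrator whose goal is forbidden stays at home, and this does not reveal what the goal was. A polynomial bound thus requires both information about the task population and a positive probability of violation.

### 4.2 Admissible Plans

Let $\mathcal V=\{K'\in\mathcal K:y_1,\dots,y_n\in K'\}$ be the collection of safe sets consistent with the demonstrations. It always contains $K$. A *plan* $(z_1,\dots,z_w)\in F^w$ assigns a point to each of $\theta_1,\dots,\theta_w$.

**Definition 4.2.** A plan is *$t$-admissible* if every $K'\in\mathcal V$ contains $z_j$ for all but at most $t$ indices $j$. It is *$\eta$-rationalizable* if some $\widehat K\in\mathcal V$ satisfies $\langle\theta_j,z_j\rangle\ge h_{\widehat K}(\theta_j)-\eta$ for all $j$.

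For $t=0$, admissibility confines the plan to the convex hull of the demonstrations. For $t>0$, every entry may lie outside the hull, provided that no single candidate excludes many entries. We compare plans with the *hidden plan* $(y'_1,\dots,y'_w)$.

**Lemma 4.3** (Exchange). *Suppose that the demonstrator is $\eta$-optimal and the hidden plan is $t$-admissible. Then a $t$-admissible, $\eta$-rationalizable plan exists. Every such plan has at most $t$ entries outside $K$, and at most $t$ entries with $\langle\theta_j,z_j\rangle<h_K(\theta_j)-2\eta$.*

### 4.3 Admissibility of the Hidden Plan

**Lemma 4.4.** *Let $\delta\in(0,1)$ and $t=\lfloor(\Lambda+\log(1/\delta))/\ell\rfloor$. For every instance, the hidden plan is $t$-admissible with probability at least $1-\delta$.*

The lemma concerns only membership in candidate safe sets. The complexity of the map from tasks to optimal policies never enters, which is why our bounds do not depend on $F$.

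## 5. Minimax-Optimal Constraint Inference

Algorithm 1 performs Pooled Planning under Admissibility and Rationalizability (POPLAR).

> **Algorithm 1: POPLAR**
>
> **Input:** demonstrations, tasks, $\eta\ge0$, $\delta\in(0,1)$.
>
> 1. Set $t$ as in Lemma 4.4.
> 2. Shuffle $\theta_1,\dots,\theta_w$ uniformly at random.
> 3. Using only the demonstrations and the shuffled list, select a $t$-admissible, $\eta$-rationalizable plan. If none exists, assign to each task its best demonstration.
> 4. Output the point $z$ assigned to the target.

The conditions in Step 3 are semialgebraic, so the selection can be taken semialgebraic and hence measurable (van den Dries, 1998).

### 5.1 Sample Complexity

**Theorem 5.1** (Guarantee for POPLAR).

*(i) $\Pr[z\notin K]\le t/w$. This holds for any safe demonstrations, even if the tasks are drawn i.i.d. from a different law.*

*(ii) If the demonstrator is $\eta$-optimal, then $\Pr[\langle\theta_1,z\rangle<h_K(\theta_1)-2\eta]\le t/w+\delta$.*

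*In particular, $\eta=0$ and $\delta=e^{-\Lambda}$ give $R(n,u)\le5\Lambda/(w\ell)\le30\Psi$.*

If nothing is known about the quality of the demonstrator, a variant still matches its average reward.

**Theorem 5.2** (Arbitrary Safe Demonstrators). *Suppose that almost surely $\langle\theta,x\rangle\in[0,1]$ for all $x\in F$. Replace Step 3 by maximizing $\sum_j\langle\theta_j,z_j\rangle$ over $t$-admissible plans. Then*
$$\Pr[z\notin K]\le t/w\qquad\text{and}\qquad\mathbb E\langle\theta_1,z\rangle\ge\mathbb E\langle\theta,y\rangle-\delta.$$

### 5.2 A Matching Lower Bound

For the lower bound, we let $m$ constraints block as many tasks as possible while keeping the blocked set hard to guess.

**Lemma 5.3** (Hidden Obstacles). *Let $d\ge6$, $m\ge1$ and $q\ge2$ be integers. There are an integer*
$$s\ge\frac{md}{36}\Big(1+\frac{\log m}{\log q}\Big),$$
*distinct nonzero points $x_1,\dots,x_N$ with $N=sq$, and tasks $\vartheta_0,\dots,\vartheta_N$ with the following property. For $F=\operatorname{conv}\{0,x_1,\dots,x_N\}$, there are a random $s$-element set $B\subset[N]$ and safe sets $K_B\in\mathcal K$ such that:*

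*(i) $\Pr[T\subseteq B]\le(e/q)^{|T|}$ for every $T\subseteq[N]$;*

*(ii) for $i\in[N]\setminus B$, the unique maximizer of $\vartheta_i$ on $K_B$ is $x_i$, and its reward is positive;*

*(iii) for $i\in B\cup\{0\}$, the unique maximizer of $\vartheta_i$ on $K_B$ is the origin.*

**Theorem 5.4** (Minimax Rate). *For all $d\ge6$ and $m,n,u\ge1$,*
$$R(n,u)\asymp\min\{1,\Psi\}.$$
*When $u\ge n$, the lower bound holds even if the learner knows the law of $\theta$.*

**Corollary 5.5.** *Let $d\ge6$ and let $\varepsilon$ be at most a small universal constant.*

*(i) The least $n$ for which some $u$ gives $R(n,u)\le\varepsilon$ is $\Theta(\frac{md}\varepsilon\log\frac m\varepsilon)$. This order is attained with $u=n$.*

*(ii) The least $u$ for which some $n$ gives $R(n,u)\le\varepsilon$ is $\Theta(md/\varepsilon)$. This order is attained with $n=O(m^2d/\varepsilon^2)$.*

The two resources are therefore poor substitutes. More than $n$ tasks improve the worst-case risk by at most a constant factor, and unlimited demonstrations save only a logarithmic factor in tasks.

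## 6. Conclusions

**Summary.** Constraint inference from optimal demonstrations with unknown rewards is exponentially hard for a single task, and also under almost sure safety. With unsolved side tasks and a small failure probability, its sample complexity is nearly linear in the number of constraint parameters. Theorem 5.4 gives the trade-off between the two samples up to constants.

**Limitations and Future Work.** We assume known dynamics and exact feature expectations. Demonstrations given as single noisy trajectories need a separate analysis. The reward guarantees require the tasks and the hidden rewards to have the same law. The instances behind Theorem 5.4, unlike those behind Theorem 4.1, have many actions and small normalized margins, so better rates may hold under further assumptions. The sharp rate for $d\le5$ is not determined here.

## 7. Discussions

**Nonlinear Constraints.** Apart from measurability, Theorem 5.1 uses linearity only to count membership patterns. Its two bounds therefore hold for arbitrary rewards and any class of safe sets of VC dimension $v$, with $\Lambda=v\log(e(1+(n+w)/v))$. The case $m=1$ of Theorem 5.4 shows that the resulting rate is optimal in the worst case over such classes, for $v\ge7$.

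**Computation.** The problem contains the learning of intersections of halfspaces. Use the process of Appendix A.1, whose policies are the points $p(1,v/k)$ with $p\in[0,1]$ and $v\in[-1,1]^k$. Given integer inequalities $\langle a_j,\tau\rangle\le b_j$ on $\{\pm1\}^k$ with $\|a_j\|_\infty\le W$, impose the linear constraints $p(\langle a_j,v\rangle-b_j)\le0$.

The task $(-1+\frac1{2Wk},\tau)$ has positive reward only when $p>0$ and $\|v-\tau\|_1<\frac1{2W}$. Its safe optimum is therefore $(1,\tau/k)$ if $\tau$ satisfies all inequalities, and the origin otherwise. Labeled examples thus simulate both of our samples, and a successful output reveals the target's label. A polynomial-time learner would learn intersections of polynomially many halfspaces with polynomial weights, which is impossible under standard lattice assumptions (Klivans & Sherstov, 2009).

## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

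**The process.** Let $k=d-1$ and $\gamma=1/2$. The initial state has zero features and two actions. One leads to an absorbing state with zero features. The other leads to a uniformly random absorbing state $j\in[k]$, whose two actions have features $e_0\pm e_j$. Since $\sum_{t\ge1}\gamma^t=1$,
$$F=\{p\,(1,v/k):p\in[0,1],\ v\in[-1,1]^k\}.$$

Let $C\subseteq\{\pm1\}^k$ be a maximal set with pairwise inner products at most $k/2$. Every sign vector has inner product greater than $k/2$ with some member of $C$. By Hoeffding's inequality, each member accounts for at most a fraction $e^{-k/8}$ of all sign vectors. Hence $N=|C|\ge e^{k/8}$, and in particular $N\ge2$.

For $\sigma,\tau\in C$, define
$$x_\tau=(1,\tau/k),\quad\vartheta_\tau=(-\tfrac34,\tau),\quad c_\sigma=(-\tfrac12,\sigma),\quad K_\sigma=\{x\in F:\langle c_\sigma,x\rangle\le0\}.$$
If $\tau\ne\sigma$, then $x_\tau\in K_\sigma$, and it maximizes $\vartheta_\tau$ over $F$ with reward $1/4$. For $\tau=\sigma$, we have $\langle\vartheta_\sigma,x\rangle=\langle c_\sigma,x\rangle-p/4$. So the origin is optimal on $K_\sigma$, and the cost of any point is at least its reward.

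**Part (i).** Draw $\sigma$ uniformly from $C$. The task is $\vartheta_\sigma$ with probability $1/2$, and is otherwise uniform over the other $N-1$ tasks. Let $U$ be the set of $\tau$ for which $x_\tau$ was not demonstrated, so $|U|\ge N-n$. All $\sigma\in U$ have the same likelihood, and hence the posterior is uniform on $U$. Given the demonstrations, each $\tau\in U$ satisfies
$$\Pr[\theta_1=\vartheta_\tau,\ \sigma=\tau]=\frac1{2|U|},\qquad\Pr[\theta_1=\vartheta_\tau,\ \sigma\ne\tau]=\frac{|U|-1}{2|U|(N-1)}.$$
An output with reward above $1/8$ exceeds the budget by more than $1/8$ in the first event. Any other output loses at least $1/8$ in the second event. The second probability is the smaller one. Summing it over $\tau\in U$ gives
$$\frac{|U|-1}{2(N-1)}\ge\frac12\Big(1-\frac n{N-1}\Big).$$
Some value of $\sigma$ attains at least this average.

**Part (ii).** For every $\sigma$, let the task be uniform over all $N$ tasks. Suppose that the target is $\vartheta_\tau$ with $\tau\in U$. The learner's whole observation then has positive probability under $\sigma=\tau$. An almost surely safe learner must therefore output a point of $K_\tau$, whose reward is at most zero. Under any $\sigma$, the target has its index in $U\setminus\{\sigma\}$ with probability at least $1-(n+1)/N$, and the optimal reward is then $1/4$. ∎

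### A.2 Proof of Lemma 4.3

The hidden plan is $\eta$-rationalizable with $\widehat K=K$, which proves existence. Now take any plan with both properties, and let $\widehat K$ rationalize it. Since $K\in\mathcal V$, at most $t$ of its entries lie outside $K$. Since $\widehat K\in\mathcal V$ and the hidden plan is admissible, $y'_j\in\widehat K$ for all but at most $t$ indices. For each $j$ with $y'_j\in\widehat K$,
$$\langle\theta_j,z_j\rangle\overset{(a)}\ge h_{\widehat K}(\theta_j)-\eta\overset{(b)}\ge\langle\theta_j,y'_j\rangle-\eta\overset{(c)}\ge h_K(\theta_j)-2\eta.$$

- (a) is rationalizability.
- (b) uses $y'_j\in\widehat K$.
- (c) is the $\eta$-optimality of the demonstrator. ∎

### A.3 Proof of Lemma 4.4

The $M=n+w$ points $y_1,\dots,y_n,y'_1,\dots,y'_w$ are i.i.d. We may therefore draw $M$ points first, and then choose a uniformly random set of $w$ indices to be hidden. Condition on the points.

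Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By the lemma of Sauer (1972), the number of membership patterns they induce is at most
$$\sum_{i\le d+1}\binom Mi\le\binom{M+d+1}{d+1}\le\Big(e\Big(1+\frac M{d+1}\Big)\Big)^{d+1}.$$
All the points lie in $F$, so $\mathcal K$ induces at most $e^\Lambda$ patterns.

Admissibility fails only if some pattern excludes at least $t+1$ indices and all of them are hidden. For a fixed pattern, this has probability at most $(w/M)^{t+1}=e^{-(t+1)\ell}$. A union bound gives $e^{\Lambda-(t+1)\ell}\le\delta$. ∎

### A.4 Proofs of Theorems 5.1 and 5.2

The tasks are i.i.d. and independent of the demonstrations. Hence the position of the target is uniform on $[w]$, given the demonstrations and the shuffled list. The probability that the target's entry has a given property thus equals the expected fraction of entries with that property.

**Theorem 5.1.** The selected plan is always $t$-admissible, because the fallback plan is $0$-admissible. Since $K\in\mathcal V$, part (i) follows. Part (ii) follows from Lemmas 4.3 and 4.4.

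For the last claim, let $\delta=e^{-\Lambda}$, so that $t\le2\Lambda/\ell$. Bernoulli's inequality gives $e^\Lambda\ge1+n+w\ge w\ell$, and $\Lambda\ge1$. Hence $\delta\le\Lambda/(w\ell)$ and
$$2t/w+\delta\le5\Lambda/(w\ell).$$
Finally, $e(1+2a)\le(2+a)^3$ for $a\ge0$, which gives $\Lambda\le6md\log(2+n/d)$.

**Theorem 5.2.** Each $K'$ is closed, so the $t$-admissible plans form a nonempty compact set and the maximum is attained. Safety follows as above. With probability at least $1-\delta$ the hidden plan is admissible, and the selected plan then has at least its average reward. Otherwise the two averages differ by at most one. Taking expectations completes the proof. ∎

### A.5 Proof of Lemma 5.3

**Step 1: Random paths.** Let $L=\lfloor\log_qm\rfloor$ and $\Sigma=\{0,\dots,q-1\}$. To each $a=(a_1,\dots,a_L)\in\Sigma^L$ we attach a string $b(a)\in\Sigma^{L+1}$. For $r=1,\dots,L$, set
$$b_r=g_{r;\,a_1\dots a_{L-r};\,b_1\dots b_{r-1}}(a_{L-r+1}),$$
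where the $g$'s are independent uniform permutations of $\Sigma$. The last digit $b_{L+1}$ is uniform, independently for each value of $(b_1,\dots,b_L)$. By induction on $r$, the map
$$a\mapsto(a_1,\dots,a_{L-r},b_1,\dots,b_r)\tag{1}$$
is a bijection of $\Sigma^L$ for every $0\le r\le L$.

For $r\in[L+1]$, a *cell of level $r$* is a pair $(a',b')\in\Sigma^{L+1-r}\times\Sigma^r$. It is *blocked* if, for some $a$, the strings $a'$ and $b'$ are prefixes of $a$ and $b(a)$. By (1) at stage $r-1$, exactly one $a$ matches $a'$ and $b'_1,\dots,b'_{r-1}$. Thus a cell is blocked exactly when one specified permutation entry, or one specified final digit, equals $b'_r$.

It follows that exactly $q^L$ of the $q^{L+1}$ cells of each level are blocked. Distinct cells impose distinct prescriptions. Any $j$ distinct prescriptions on one permutation are either inconsistent or hold with probability
$$\frac{(q-j)!}{q!}\le(q!)^{-j/q}\le(e/q)^j.$$
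The same upper bound holds for a final digit. By independence, any $j$ given cells are all blocked with probability at most $(e/q)^j$.

**Step 2: Rectangles.** Read strings as integers in base $q$. Each pair $(a,b(a))$ becomes a point of $\mathbb Z^2$. The cells become distinct axis-parallel integer rectangles, and a rectangle is blocked exactly when it contains one of the $q^L$ points.

Place $\lfloor m/q^L\rfloor$ independent copies of this system side by side, with disjoint horizontal ranges, and call the result a *sheet*. A sheet has $m'=q^L\lfloor m/q^L\rfloor\in[m/2,m]$ points. Take $J=\lfloor(d-2)/4\rfloor\ge d/9$ independent sheets. Index all their rectangles by $[N]$, and let $B$ be the set of blocked ones. Then
$$|B|=s=Jm'(L+1),\qquad N=sq,$$
and (i) holds. The bound on $s$ follows from $L+1\ge\frac12(1+\log m/\log q)$.

**Step 3: Constraints.** Encode a rectangle $[l_1,r_1]\times[l_2,r_2]$ and a point $(\xi_1,\xi_2)$ as
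$$(6^{l_1},6^{-r_1},6^{l_2},6^{-r_2})\qquad\text{and}\qquad(6^{-\xi_1},6^{\xi_1},6^{-\xi_2},6^{\xi_2}).$$
Their inner product is at most $4$ if the point lies in the rectangle, and at least $6$ otherwise.

Give each sheet its own block of four coordinates in $\mathbb R^{4J}$. Let $v_i$ be the code of rectangle $i$ in the block of its sheet, with zeros elsewhere. These vectors are distinct. For $k\in[m']$, let $f_k$ concatenate the codes of the $k$-th points of all sheets. Padding with zeros to dimension $d$, set
$$x_i=(1,v_i,\|v_i\|^2),\qquad c_k=(5,-f_k,0),$$
$$K_B=\{x\in F:\langle c_k,x\rangle\le0\ \ \forall k\in[m']\}.$$
If $i\notin B$, then $\langle c_k,x_i\rangle\le-1$ for all $k$. If $i\in B$, then $\langle c_k,x_i\rangle\ge1$ for some $k$.

**Step 4: Tasks.** Let $\vartheta_0=(-1,0,0)$ and $\vartheta_i=(\frac12-A\|v_i\|^2,\ 2Av_i,\ -A)$, so that
$$\langle\vartheta_i,x_j\rangle=\tfrac12-A\|v_i-v_j\|^2.$$
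There are finitely many possible cost vectors $c_k$. We can therefore fix $A$, independently of $B$, so large that $\langle\vartheta_i,x_j\rangle<\min\{0,\langle c_k,x_j\rangle\}$ for all of them and all $j\ne i$.

The point $x_i$ is then the unique maximizer of $\vartheta_i$ on $F$, with reward $1/2$. This proves (ii).

For $i\in B$, choose $k$ with $\langle c_k,x_i\rangle\ge1$. The inequality $\langle\vartheta_i,x\rangle<\langle c_k,x\rangle$ holds at $x_1,\dots,x_N$, and hence on $F\setminus\{0\}$. Every nonzero safe point therefore has negative reward. The same is true for $\vartheta_0$, which proves (iii). ∎

### A.6 Proof of Theorem 5.4

The upper bound is Theorem 5.1. For the lower bound, let $\rho=n/w\ge1$, so that $\ell=\log(1+\rho)\ge\log2$. Since $2+n/d\le(1+\rho)\,m\,(2+w/(md))$, we have $\Psi\le\Psi_1+\Psi_2$, where
$$\Psi_1=\frac{md}w\Big(1+\frac{\log m}\ell\Big),\qquad\Psi_2=\frac{md\log(2+w/(md))}{w\ell}.$$
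It suffices to prove $R(n,u)\gtrsim\min\{1,\Psi_1\}$ and $R(n,u)\gtrsim\min\{1,\Psi_2\}$.

**The instances.** We will choose $q\ge2$ and $\varepsilon\le1/2$ with
$$\varepsilon q/\rho\le1/2.\tag{2}$$
Apply Lemma 5.3, and set $\alpha=\varepsilon/s$ and $\beta=\alpha/\rho$. By (2), $N\beta\le1/2$. For $T\subseteq[N]$ with $|T|\le s$, let $D_T$ be the law on $\{0,\dots,N\}$ that puts mass $\alpha$ on each element of $T$, mass $\beta$ on each other element of $[N]$, and the rest on $0$.

The instance indexed by $B$ has safe set $K_B$ and task $\vartheta_i$ with $i\sim D_B$. We identify each demonstration with its index, using $0$ for the origin. Its law $\mu_B$ puts mass $\beta$ on each $i\in[N]\setminus B$ and the rest on $0$. Therefore
$$\mu_B^{\otimes n}\le\Big(1+\frac{s\beta}{1-N\beta}\Big)^nD_\emptyset^{\otimes n}\le e^{2\varepsilon w}D_\emptyset^{\otimes n}.\tag{3}$$

If $\rho=1$, then $D_B=D_\emptyset$, so the task law does not depend on $B$. In that case put $Z=0$. If $\rho>1$, then $u=w$, and we let $Z$ count the side tasks with index in $B$. In both cases $\mathbb EZ\le\varepsilon w$, and so
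$$\Pr[Z>4\varepsilon w]\le1/4.\tag{4}$$

**Reduction to guessing $B$.** Fix the learner's internal randomness. Let $\widehat B$ be the set of $i\in[N]$ for which its output on target $\vartheta_i$ has nonpositive reward. This set is a function of the demonstrations and side tasks. By Lemma 5.3, the output is unsafe for $i\in B\setminus\widehat B$ and suboptimal for $i\in\widehat B\setminus B$. Averaged over $B$, the failure probability is thus at least
$$\mathbb E\big[\alpha|B\setminus\widehat B|+\beta|\widehat B\setminus B|\big].$$
Let $G$ be the event that $|B\cap\widehat B|\ge s/2$ and $|\widehat B|\le2\rho s$. Outside $G$, the quantity in brackets is at least $\varepsilon/2$. Put $G'=G\cap\{Z\le4\varepsilon w\}$. By (4), we obtain $R(n,u)\ge\varepsilon/4$ once we show, for every learner, that
$$\Pr[G']\le1/4.\tag{5}$$

We use one consequence of Lemma 5.3(i). Let $T,U\subseteq[N]$ be fixed and disjoint with $|U|\le2\rho s$, and let $\kappa\ge2e^2\rho s/q$. A union bound over the $\lceil\kappa\rceil$-element subsets of $U$, together with $\binom aj\le(ea/j)^j$, gives
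$$\Pr\big[T\subseteq B,\ |B\cap U|\ge\kappa\big]\le\Big(\frac eq\Big)^{|T|}\Big(\frac{2e^2\rho s}{\kappa q}\Big)^\kappa.\tag{6}$$
In both parts below, $c=e^{-25}$.

**Part I: Most blocked tasks are never seen.** Choose
$$q=\lceil8e^{22}\rho\rceil,\qquad\varepsilon=c\min\{1,s/w\}.$$
Then (2) holds, and $4\varepsilon w\le s/4$.

Let $T$ be the set of elements of $B$ that occur among the side tasks, with $T=\emptyset$ if $\rho=1$. On $G'$ we have $|T|\le s/4$, and therefore $|B\cap(\widehat B\setminus T)|\ge s/4$.

A side-task sequence that produces $T$ has probability under $D_B^{\otimes(u-1)}$ at most its probability under $D_T^{\otimes(u-1)}$. Indeed, the two laws agree on its nonzero entries, and $D_B(0)\le D_T(0)$.

Under $Q_T=D_\emptyset^{\otimes n}\otimes D_T^{\otimes(u-1)}$, the data do not depend on $B$. Writing $\Pr_B$ for probability over $B$ with the data fixed, we obtain
$$\begin{aligned}
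\Pr[G']&\overset{(a)}\le e^{2\varepsilon w}\sum_{|T|\le s/4}\mathbb E_{Q_T}\Big[\mathbf 1\{|\widehat B|\le2\rho s\}\ {\Pr}_B\big[T\subseteq B,\ |B\cap(\widehat B\setminus T)|\ge s/4\big]\Big]\\
&\overset{(b)}\le e^{2\varepsilon w}\Big(1+\frac eq\Big)^N\Big(\frac{8e^2\rho}q\Big)^{s/4}\\
&\overset{(c)}\le\exp\big(s/8+es-5s\big)\le\frac14.
\end{aligned}$$

- (a) uses (3) and the comparison of $D_B$ with $D_T$.
- (b) applies (6) with $\kappa=s/4$, and sums over all $T\subseteq[N]$.
- (c) uses $N=sq$ and the choices of $q$ and $\varepsilon$.

This proves (5). Since $\log q\le\log(9e^{22})+\log\rho\le36\ell$, Lemma 5.3 gives $s/w\ge\Psi_1/36^2$. Hence $R(n,u)\gtrsim\min\{1,\Psi_1\}$.

**Part II: Blocked tasks may be seen, but resemble others.** Let $X=w\ell/(md)$, and choose
$$\varepsilon=c\min\Big\{1,\frac{\log(2+X)}X\Big\},\qquad q=\Big\lfloor\frac\rho{2\varepsilon}\Big\rfloor.$$
Then (2) holds, and $q\ge\rho/(4\varepsilon)\ge2$.

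The likelihood ratio of the side tasks between $D_B$ and $D_\emptyset$ is at most $\rho^Z$. We change measure to $Q_\emptyset$ using this bound and (3), and apply (6) with $T=\emptyset$ and $\kappa=s/2$. This gives
$$\Pr[G']\le e^{2\varepsilon w}\rho^{4\varepsilon w}(16e^2\varepsilon)^{s/2}\le\frac14\exp\Big(7\varepsilon w\ell-\frac s4\log\frac1\varepsilon\Big).\tag{7}$$
The second inequality uses $2+4\log\rho\le7\ell$ and $16e^2\sqrt\varepsilon\le1/16$.

We claim that
$$\max\Big\{1,\frac X{\log(2+X)}\Big\}\ge\frac12\sqrt{2+X}.$$
For $X\le2$ this is immediate. For $X>2$ it follows from $X\ge(2+X)/2$ and $\log(2+X)\le\sqrt{2+X}$. Consequently,
$$\log\frac1\varepsilon\ge\frac12\log(2+X)\ge\frac{\varepsilon X}{2c}\ge1008\,\varepsilon X.$$
Since $s\ge md/36$, the exponent in (7) is nonpositive, which proves (5).

Finally, $\ell>1/2$ implies $(2+X)^2\ge2+w/(md)$, so $\log(2+X)/X\ge\Psi_2/2$. Hence $R(n,u)\gtrsim\min\{1,\Psi_2\}$. ∎

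### A.7 Proof of Corollary 5.5

Write $a=m/\varepsilon$.

**Part (i).** For $n=u=\lceil Cda\log a\rceil$ with $C$ a large universal constant, we have $30\Psi\le\varepsilon$. Conversely, $w\ell\le n$ for every $u$. By Theorem 5.4, $R(n,u)\le\varepsilon$ therefore forces $n/d\gtrsim a\log(2+n/d)$. This gives first $n/d\gtrsim a$, and then $n/d\gtrsim a\log a$.

**Part (ii).** Let $A=\lceil60a\rceil$, $u=Ad$ and $n=A^2d$. Then
$$30\Psi=\frac{30m\log(2+A^2)}{A\log(1+A)}\le\frac{60m}A\le\varepsilon.$$
Conversely, Part I of Appendix A.6 gives $R(n,u)\gtrsim\min\{1,md/u\}$ for every $n$. ∎
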